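\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nor}[1]{\left\lVert #1\right\rVert}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The optimal rate of margin maximization via diagonal Krylov descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative regularization methods for classification are usually compared by how fast they approach the maximum margin. We determine the best possible rate. For $n$ points in the unit ball with margin $\rho$, we give a dual diagonal method whose margin gap after $t$ products with the Gram matrix is $O(\ln^2 n/(\rho t^3))$. Earlier bounds depending only on $n$ and $\rho$ decay no faster than $t^{-2}$. For $\ln n\le t\le n^{1/3}$, we prove that no deterministic method based on matrix--vector products improves on our bound by more than an absolute constant, and that randomization gains at most a factor $\ln n$. In the same range, the deterministic complexity of finding a separating hyperplane is $\Theta((\ln n/\rho)^{2/3})$. Finally, under a source condition, we obtain matching upper and lower bounds on the error caused by flipped labels.
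\end{abstract}

\section{Introduction}

Many learning algorithms select a solution without an explicit penalty, through the dynamics of the optimization procedure. In linear inverse problems this is known as iterative regularization, and its computational side is well understood. Landweber iteration converges to the minimal norm solution, inertia makes it faster, and conjugate gradients make optimal use of each application of the operator \cite{EHN,NY}.

In classification the equations become inequalities, and the minimal norm solution becomes the max margin classifier \cite{CV}. Successive works have improved the margin rate from $1/\ln t$ \cite{Soudry} to $1/t^2$ \cite{JST,WHGA}. Apidopoulos, Poggio, Rosasco and Villa \cite{APRV} developed the analogy with inverse problems and obtained a linear rate by diagonal descent on the dual of the hinge loss problem. Their contraction factor involves a Hoffman constant, which is not controlled by the margin and the sample size. They also proved a stability estimate for flipped labels, and asked for corresponding lower bounds. These results raise two questions. What is the best rate that holds for all data with a given margin? Which method plays the role of conjugate gradients?

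In this paper we answer both. The optimal margin gap after $t$ products with the data matrix and its transpose is
\[
\Theta\Big(\frac{\ln^2 n}{\rho\,t^{3}}\Big),
\]
in the range described in Corollary~\ref{cor:minimax}. It is attained by a diagonal method that solves a smoothed dual problem on a growing subspace, and that lowers the weight of each data point as more of it is captured by this subspace. The method needs neither the margin nor the number of iterations in advance. The lower bound covers all deterministic methods, whatever they compute between two products. A second lower bound shows that the exponent $3$ is also optimal for randomized methods. We then turn to label noise and determine the optimal error under a source condition on the dual solution.

Section~\ref{sec:back} describes the problem and the model of computation. Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:main} states the results on convergence and stability and compares them with earlier work. Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app}.

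\subsection{Notation}
We write $\scal{\cdot}{\cdot}$ and $\nor{\cdot}$ for the Euclidean inner product and norm, $p^i$ for the coordinates of $p\in\R^n$, $\one$ for the vector of ones and $\one_S$ for the indicator vector of a set $S$. For $1\le J\le n$, let
\[
\Delta_J=\{p\in\R^n:\ 0\le p^i\le 1/J,\ \scal{\one}{p}=1\},
\]
so that $\Delta_1$ is the probability simplex. The relative entropy is $\KL(p|q)=\sum_i p^i\ln(p^i/q^i)$. We often use that a point $v$ of a closed convex set $C$ is its minimal norm element if and only if $\scal{z}{v}\ge\nor{v}^2$ for all $z\in C$.

\section{Background: margin maximization with matrix--vector products}\label{sec:back}

A dataset consists of inputs $x_1,\dots,x_n\in\R^d$ with $\nor{x_i}\le1$ and labels $y_i\in\{-1,1\}$. Let $Z\in\R^{n\times d}$ have rows $z_i=y_ix_i$. The margin of $w\in\R^d$ is $M(w)=\min_i\scal{z_i}{w}$.

\begin{assumption}[Linear separability]\label{ass:sep}
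The margin of the dataset, $\rho=\max_{\nor{w}=1}M(w)$, is positive.
\end{assumption}

The maximizer $w_+$ is the max margin direction, and $w_*=w_+/\rho$ is the minimal norm solution of the inequalities $Zw\ge\one$. By duality,
\begin{equation}\label{eq:vstar}
v_*=\rho\,w_+\quad\text{is the minimal norm element of}\quad Z^\top\Delta_1=\operatorname{conv}\{z_1,\dots,z_n\}.
\end{equation}
As in \cite{APRV}, a unit vector $w$ is assessed by its margin gap $\rho-M(w)$ and its angle gap $1-\scal{w}{w_+}$.

The cost of an iterative method is measured by the number of times it applies the data matrix. We use the two-sided oracle model studied in \cite{KS}.

\begin{defi}\label{def:model}
A method with $t$ rounds knows $n$ and $d$, and accesses the data as follows. In each round it chooses $p\in\R^n$ and receives $Z^\top p$. It then chooses $w\in\R^d$ and receives $Zw$. After $t$ rounds it returns a unit vector $\hat w$. Every choice is an arbitrary function of the previous answers. In a randomized method, it is a measurable function of these answers and of a random seed.
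\end{defi}

One round can compute a product with the Gram matrix $G=ZZ^\top$. The perceptron, gradient descent on any margin loss, its inertial variants and the dual iterations of \cite{APRV} all use one round per step.

\section{Iterative regularization via diagonal Krylov descent}\label{sec:algo}

The method is given in Algorithm~\ref{algo}. For exact labels we take $J=1$. Larger values of $J$ are used only in Section~\ref{sec:stab}.

\begin{algorithm}[H]
\caption{Diagonal Krylov descent on the dual}\label{algo}
Let $1\le J\le n$, $\Lambda=3+\ln(n/J)$ and $\lambda_t=2^{10}\Lambda/(t+4)^3$. For $t=0,1,\dots$, compute any $p_t\in\Delta_J$ with $\nor{p_t-\bar p_t}_1\le\lambda_t/2$, where
\begin{equation}\label{eq:inner}
\bar p_t=\argmin_{p\in\Delta_J}\ \frac12\sum_{s<t}\scal{a_s}{p}^2+\lambda_t\sum_{i=1}^n p^i\Big(\ln p^i+\sum_{s<t}(a_s^i)^2\Big),
\end{equation}
and set
\begin{equation}\label{eq:update}
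v_t=\sum_{s<t}\scal{a_s}{p_t}g_s,\qquad g_t=\frac{Z^\top p_t-v_t}{\nor{Z^\top p_t-v_t}},\qquad a_t=Zg_t .
\end{equation}
If $Z^\top p_t=v_t$, take $g_t=0$.
\end{algorithm}

The sequence $v_t$ approximates $v_*$. Problem \eqref{eq:inner} involves only stored vectors, so $v_t$ is available after $t$ rounds.

\subsection{Derivation from the dual problem}

Let $P_t$ be the orthogonal projection onto the span of $g_0,\dots,g_{t-1}$. By induction, the nonzero vectors $g_s$ are orthonormal, and
\begin{equation}\label{eq:proj}
v_t=P_tZ^\top p_t,\qquad \sum_{s<t}\scal{a_s}{p}^2=\nor{P_tZ^\top p}^2,\qquad \sum_{s<t}(a_s^i)^2=\nor{P_tz_i}^2\le1 .
\end{equation}
Thus \eqref{eq:inner} is the dual problem $\min_{p\in\Delta_J}\frac12\nor{Z^\top p}^2$ with three changes.

First, the data are projected onto the subspace explored so far, which is then enlarged by the residual $Z^\top p_t-v_t$. Successive residuals are orthogonal, as for conjugate gradients. Using this orthogonality to obtain acceleration goes back to \cite{NY}, see also \cite{DT}.

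Second, an entropy term is added, with a parameter that vanishes along the iterations. This is the diagonal principle used in \cite{APRV}, applied in the entropic geometry used in \cite{SP,JST}.

Third, the weight of the $i$-th point is penalized by $\nor{P_tz_i}^2$. A step in the direction $g_t$ produces a second order error proportional to $(a_t^i)^2$ at that point, and the increase of the penalty cancels it. Such corrections come from second order regret bounds in online learning \cite{CMS,SL}, where they usually accumulate with time. Here, by Bessel's inequality \eqref{eq:proj}, their total over the whole run is at most one for every point. This is the reason for the improvement from $t^{-2}$ to $t^{-3}$.

\begin{rem}[Kernels]
With $G_t=\sum_{s<t}a_sa_s^\top$ and $g_t\neq0$, the update reads
\[
a_t=\frac{(G-G_t)p_t}{\scal{p_t}{(G-G_t)p_t}^{1/2}} .
\]
This is the symmetric rank one update of quasi-Newton methods. The algorithm therefore runs in a reproducing kernel Hilbert space with one Gram matrix product per iteration, storing $g_t$ and $v_t$ as combinations of the $z_i$.
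\end{rem}

\begin{rem}[Cost of the inner problem]\label{rem:cost}
Let $J=1$ and $A=[a_0,\dots,a_{t-1}]$. Then $\bar p_t^{\,i}\propto\exp(-(A\theta)^i/\lambda_t-G_t^{ii})$, where $\theta\in\R^t$ minimizes
\[
\tfrac12\nor{\theta}^2+\lambda_t\ln\sum_i\exp\big(-(A\theta)^i/\lambda_t-G_t^{ii}\big).
\]
This function is $1$-strongly convex and $(1+1/\lambda_t)$-smooth, and its minimizer lies in the unit ball. The map from $\theta$ to the weights is $1/\lambda_t$-Lipschitz into $\ell_1$. Accelerated gradient descent thus reaches the required tolerance in $O(t^{3/2}\ln t)$ steps of cost $O(nt)$. The first $t$ inner problems cost $O(nt^{7/2}\ln t)$ in total, whereas $t$ dense Gram matrix products cost $n^2t$.
\end{rem}

\section{Main results and convergence analysis}\label{sec:main}

We state the upper bound first and the lower bounds next. Throughout,
\begin{equation}\label{eq:eps}
\varepsilon_t=4\lambda_t\Lambda=\Lambda^2\Big(\frac{16}{t+4}\Big)^3 ,
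\end{equation}
and $n_0$ denotes a sufficiently large absolute constant.

\begin{theorem}[Convergence]\label{thm:upper}
Under Assumption~\ref{ass:sep}, Algorithm~\ref{algo} with $J=1$ satisfies $\nor{v_t-v_*}^2\le\varepsilon_t$ for all $t\ge0$. If $t\ge16(\Lambda/\rho)^{2/3}$, then $\varepsilon_t<\rho^2$, the vector $v_t$ separates the data, and
\begin{equation}\label{eq:rates}
\rho-M\Big(\frac{v_t}{\nor{v_t}}\Big)\le\frac{\varepsilon_t}{\rho},\qquad
1-\frac{\scal{v_t}{w_+}}{\nor{v_t}}\le\frac{\varepsilon_t}{\rho^2},\qquad
\nor{\frac{v_t}{M(v_t)}-w_*}^2\le\frac{\varepsilon_t}{\rho^2(\rho^2-\varepsilon_t)} .
\end{equation}
\end{theorem}

\begin{theorem}[Deterministic lower bound]\label{thm:det}
Let $n\ge n_0$, $\ln n\le t\le n^{1/3}$, $d\ge3t+4$, and
\[
\beta=\frac{\ln n}{48\,t\sqrt{2t+2}},\qquad \beta\le\rho\le\frac12 .
\]
For every deterministic method with $t$ rounds, there is a dataset with margin exactly $\rho$ on which $M(\hat w)\le\sqrt{\rho^2-\beta^2}$ and
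\begin{equation}
\rho-M(\hat w)\ge\frac{\beta^2}{2\rho},\qquad 1-\scal{\hat w}{w_+}\ge\frac{\beta^2}{4\rho^2}.
\end{equation}
In particular, for $\rho=\beta$ the method fails to separate the data.
\end{theorem}

Together, the two theorems give the optimal rate.

\begin{cor}\label{cor:minimax}
Let $n,t,d$ be as in Theorem~\ref{thm:det}, and let $64(3+\ln n)t^{-3/2}\le\rho\le1/2$. Taking the infimum over deterministic methods with $t$ rounds and the supremum over datasets with margin $\rho$,
\[
\inf\,\sup\ \big(\rho-M(\hat w)\big)=\Theta\Big(\frac{\ln^2n}{\rho\,t^3}\Big),\qquad
\inf\,\sup\ \big(1-\scal{\hat w}{w_+}\big)=\Theta\Big(\frac{\ln^2n}{\rho^2t^3}\Big),
\]
with absolute implied constants.
\end{cor}

The dataset in Theorem~\ref{thm:det} is built in response to the queries. Randomized methods require a different construction.

\begin{theorem}[Randomized lower bound]\label{thm:rand}
There is an absolute constant $c>0$ with the following property. Let $n\ge n_0$, $\ln n\le t\le n^{1/3}$, $d\ge31t+2$ and $0\le\alpha\le1/2$. For every randomized method with $t$ rounds, there is a dataset whose margin satisfies $\rho^2\ge\alpha^2+c\ln n/t^3$, and on which $M(\hat w)\le\alpha$ with probability at least $3/4$. On this event,
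\[
\rho-M(\hat w)\ge\frac{c\ln n}{2\rho\,t^3}.
\]
\end{theorem}

\begin{rem}[Finding a separator]
Algorithm~\ref{algo} finds a separating hyperplane in $O((\ln n/\rho)^{2/3})$ rounds. The case $\rho=\beta$ of Theorem~\ref{thm:det} shows that this order is necessary for deterministic methods. The case $\alpha=0$ of Theorem~\ref{thm:rand} gives the lower bound $\Omega((\ln n)^{1/3}\rho^{-2/3})$ for randomized ones.
\end{rem}

\begin{rem}[A computable certificate]\label{rem:cert}
Let $J=1$, $t\ge1$, and let $u_t$ be the minimal norm element of the convex hull of the known vectors $Z^\top p_0,\dots,Z^\top p_{t-1}$. Then
\[
2M(v_t)-\nor{v_t}^2\le\rho^2\le\nor{u_t}^2 .
\]
By Proposition~\ref{prop:main} with $u=u_t$, the two bounds differ by at most $\varepsilon_t$. The accuracy can thus be certified a posteriori, at the same rate and without further products.
\end{rem}

\subsection{Comparison to other convergence results}

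Gradient descent on exponentially tailed losses has margin rate $O(1/\ln t)$ \cite{Soudry}. Variable step sizes improve it to $O(\ln t/\sqrt t)$ \cite{Nacson} and $O(\ln n/(\rho t))$ \cite{JT}. Dual acceleration gives $O(\ln n\ln t/(\rho t^2))$ \cite{JST}, and the factor $\ln t$ was removed in \cite{WHGA}. To find a separator, the perceptron takes $O(\rho^{-2})$ rounds \cite{Nov} and its smoothed version takes $O(\sqrt{\ln n}/\rho)$ \cite{SP}.

For the hinge loss, \cite{APRV} proves a margin rate $O(1/t)$ for an inertial method and a linear rate for the basic one. On a fixed dataset, the linear bound is eventually smaller than \eqref{eq:rates}. Theorems~\ref{thm:det} and~\ref{thm:rand} show that such a bound cannot hold uniformly. Even when the margin is a constant, every method can be held to polynomial decay for $n^{1/3}$ rounds. Some restriction on $t$ is unavoidable, since $n$ rounds reveal $Z$.

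The closest results concern matrix games. Kornowski and Shamir \cite{KS} proved that deterministic methods need $\Omega(\rho^{-2/3})$ rounds to find a separator. Karmarkar, O'Carroll and Sidford \cite{KOS1} reached additive accuracy $\epsilon$ with $\epsilon^{-2/3}$ products, up to polylogarithmic factors, and studied work and parallel depth for the separation problem in \cite{KOS2}. The exponent $2/3$ for separation is therefore due to these authors. The idea of paying for slow progress with a better approximation of the matrix also appears in \cite{KOS1}.

Read as a margin rate, the bound of \cite{KOS1} is $t^{-3/2}$ up to logarithms. A restart scheme might extract the exponent $3$ from it, with additional logarithmic factors, but we have not seen this done and our proof does not use it. Appending a constant coordinate to the instance of \cite{KS} gives a deterministic lower bound of order $1/(\rho t^3)$. The factor $\ln^2n$ requires the different construction given here. To our knowledge, Algorithm~\ref{algo}, the rates \eqref{eq:rates}, the exact order of the deterministic complexity and the randomized lower bound are new. Methods that sample entries of $Z$, such as \cite{CHW}, are measured in a different cost model.

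\subsection{Stability}\label{sec:stab}

We adopt the noise model of \cite{APRV}. The observed labels $\tilde y_i$ differ from $y_i$ on an arbitrary set $S_N$ of at most $N$ indices. The noisy data need not be separable, and the goal is to estimate the solution $v_*$ of the exact data. If this solution rests on a few points, then a few flips can move it far. We quantify the opposite situation by a source condition.

\begin{assumption}[Source condition]\label{ass:source}
There is $p_*\in\Delta_{2J}$ such that $v_*=Z^\top p_*$.
\end{assumption}

Equivalently, the dual problem in \cite{APRV} has a solution $u_*$ with $\nor{u_*}_1/\nor{u_*}_\infty\ge2J$. This ratio is an effective number of support vectors.

\begin{theorem}[Stability]\label{thm:stab}
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:sep} and~\ref{ass:source} hold and let $N\le J$. The iterates $\tilde v_t$ of Algorithm~\ref{algo}, run on the noisy data with parameter $J$, satisfy
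\begin{equation}\label{eq:stab}
\nor{\tilde v_t-v_*}\le\frac{2N}{J}+\sqrt{\varepsilon_t}\qquad\text{for all }t\ge0 .
\end{equation}
If the right-hand side is smaller than $\rho^2$, then $\operatorname{sign}\scal{\tilde v_t}{x_i}=y_i$ for every $i$.
\item[(ii)] Let $N,J$ be positive integers with $4\rho^2\le N/J\le\rho$. There are two datasets in $\R^2$ with the same inputs and with labels differing at $N$ points, both satisfying Assumption~\ref{ass:source} and having margin in $[\rho/2,\rho]$, whose solutions $v_*$ are at distance at least $2N/(5J)$. Hence every estimator has worst case error at least $N/(5J)$.
\end{enumerate}
\end{theorem}

\begin{rem}[Stopping time and noise regimes]
For $N\ge1$, the error is at most $3N/J$ after $16(\Lambda J/N)^{2/3}$ iterations, and it stays below this level afterwards. If $N/J<\rho^2/2$, all labels are eventually corrected, and a second run on the corrected labels converges to $v_*$. If $4\rho^2\le N/J\le\rho$, exact recovery is impossible, and the optimal error relative to $\nor{v_*}$ has order $N/(J\rho)$. This gives, under Assumption~\ref{ass:source}, the lower bound asked for in \cite{APRV}. The constraint $p\in\Delta_J$ is the reduced convex hull form of the soft margin problem \cite{BB}, and the first term of \eqref{eq:stab} is an analogue of the stability estimates of \cite{BE}.
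\end{rem}

\section{Conclusion and possible future work}\label{sec:concl}

We have determined the optimal deterministic rate of margin maximization up to absolute constants, and shown that a diagonal Krylov method attains it. The same method is optimally stable under label flips in the regime of Theorem~\ref{thm:stab}.

For randomized methods, a factor $\ln n$ remains between our upper and lower bounds. Our optimality statements count matrix--vector products only, and it would be useful to reduce the auxiliary cost in Remark~\ref{rem:cost}. We have not optimized the constants or tested the method numerically. Finally, the parameter $J$ is chosen a priori, and a data-driven choice remains to be found.

\appendix
\section{Appendix}\label{app}

Section~\ref{app:gen} contains two general lemmas. Section~\ref{app:pre} proves the main estimate for Algorithm~\ref{algo}. The remaining sections prove the four theorems in order.

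\subsection{General lemmas}\label{app:gen}

The first lemma is the inequality behind the second order regret bounds of \cite{CMS,SL}.

\begin{lem}\label{lem:prod}
Let $p,q\in\Delta_1$, where $q$ has positive coordinates. For $a\in[-1,1]^n$ and $0\le\eta\le1/2$,
\[
\eta\scal{p}{a}+\sum_ip^i(a^i)^2+\KL(p|q)\ge\eta\scal{q}{a}.
\]
\end{lem}

\begin{proof}
By Jensen's inequality, the left-hand side is at least $-\ln\sum_iq^i\exp(-\eta a^i-(a^i)^2)$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, each exponential is at most $1-\eta a^i$. Finally, $-\ln(1-\eta\scal{q}{a})\ge\eta\scal{q}{a}$.
\end{proof}

The second lemma says that a few products do not suffice to solve a Gaussian linear system accurately. It rests on the fact that the unexplored part of a Gaussian matrix remains Gaussian, as do the lower bounds of \cite{BHSW,SWYZ}.

\begin{lem}\label{lem:gauss}
Let $t\ge1$, $k\ge30t$, let $f\in\R^k$ be a fixed unit vector, and let $H\in\R^{k\times k}$ have independent standard Gaussian entries. Suppose that a randomized procedure adaptively computes at most $t$ products with $H^\top$ and at most $t+1$ products with $H$. Let $E$ be the span of the results of its products with $H$. Then
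\[
\mathbb P\Big(\dist(f,E)\le\frac{1}{10\sqrt k}\Big)\le\frac15 .
\]
\end{lem}

\begin{proof}
We condition on the random seed. We maintain subspaces $U,V\subset\R^k$, initially zero, such that $H^\top$ is known on $U$, $H$ is known on $V$, and $H^\top U\subset V$. By rotation invariance, conditionally on the past, the block $P_{U^\perp}HP_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. After subtracting its known component and normalizing, a query that gives new information is of one of two kinds.
\begin{enumerate}
\item[(a)] A product $Hv$ with $v\perp V$. The answer is a standard Gaussian vector of $U^\perp$. We add $v$ to $V$.
\item[(b)] A product $H^\top u$ with $u\perp U$. The component of the answer in $V$ is known. The other component is $\chi v$, where $v$ is uniform on the unit sphere of $V^\perp$ and $\chi^2$ is an independent chi-square variable with $k-\dim V$ degrees of freedom. We add $u$ to $U$. We also reveal $Hv$, which equals $\chi u$ plus a standard Gaussian vector of the new $U^\perp$, and we add $v$ to $V$.
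\end{enumerate}
Both operations preserve the stated properties.

We now simulate this interaction with a standard Gaussian matrix $H'\in\R^{k\times(k-1)}$. The simulator pairs the successive vectors $v$ with orthonormal vectors $v'\in\R^{k-1}$, which span a subspace $V'$, and reports $H'v'$ in place of $Hv$. In case (a) it takes any unit vector $v'\perp V'$. In case (b) it writes $P_{V'^\perp}H'^\top u=\chi v'$ and draws $v$ uniformly from the unit sphere of $V^\perp$.

The description (a), (b) also applies to $H'$, $U$ and $V'$. The real and simulated transcripts therefore have the same transition laws, except that in the simulation each $\chi^2$ has one degree of freedom less. For $\nu\ge3$, with $\psi=(\ln\Gamma)'$, the relative entropy of $\chi^2_\nu$ with respect to $\chi^2_{\nu-1}$ is
\[
\tfrac12\psi\big(\tfrac\nu2\big)-\ln\Gamma\big(\tfrac\nu2\big)+\ln\Gamma\big(\tfrac{\nu-1}2\big)\le\tfrac18\psi'\big(\tfrac{\nu-1}2\big)\le\frac1{2(\nu-1)} .
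\]
Here we used Taylor's formula, the monotonicity of $\psi'$, and $\psi'(x)\le2/x$ for $x\ge1$. Case (b) occurs at most $t$ times, always with $\dim V\le2t$ and hence $\nu-1\ge27t$. By the chain rule and Pinsker's inequality, the two transcripts are within $\sqrt{1/108}<1/10$ in total variation.

In the simulation, $E$ lies in the range of $H'$. This is a hyperplane with a uniformly distributed unit normal $\omega$. The density of $\scal{\omega}{f}$ is at most $\sqrt{k/(2\pi)}$, so $|\scal{\omega}{f}|\le1/(10\sqrt k)$ has probability at most $1/10$. The claim follows because $\dist(f,E)\ge|\scal{\omega}{f}|$ in the simulation.
\end{proof}

\subsection{Preliminary results}\label{app:pre}

In this section $Z$ is any matrix with rows in the unit ball. Separability is not assumed. We set $M_J(v)=\min_{p\in\Delta_J}\scal{p}{Zv}$, so that $M_1=M$, and
\[
R_t(p)=\KL(p|\one/n)+\sum_ip^i\nor{P_tz_i}^2-(\Lambda-1),\qquad
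D_t(p)=\tfrac12\nor{P_tZ^\top p}^2+\lambda_tR_t(p).
\]
On $\Delta_J$ we have $0\le\KL(p|\one/n)\le\ln(n/J)$, and therefore
\begin{equation}\label{eq:R}
-(\Lambda-1)\le R_t(p)\le-1 .
\end{equation}
By \eqref{eq:proj}, the objective in \eqref{eq:inner} differs from $D_t$ by a constant. Its minimizer $\bar p_t$ has positive coordinates, because $\one/n\in\Delta_J$ and $x\ln x$ has slope $-\infty$ at zero. Define
\[
m_t=D_t(\bar p_t),\qquad \bar v_t=P_tZ^\top\bar p_t,\qquad r_t=\nor{Z^\top p_t-v_t},\qquad \hat r_t=\max\{r_t-\lambda_t/2,\,0\}.
\]
The vectors $v_t$ and $\bar v_t$ lie in the unit ball, and $\nor{v_t-\bar v_t}\le\lambda_t/2$.

The next lemma shows that $m_t$ bounds the primal objective from below, and that it increases when the residual is large.

\begin{lem}\label{lem:step}
For every $t\ge0$,
\begin{align}
M_J(v_t)-\tfrac12\nor{v_t}^2&\ge m_t,\label{eq:primal}\\
m_{t+1}-m_t&\ge\tfrac12\,\hat r_t\min\{\hat r_t,\lambda_t/2\}.\label{eq:ascent}
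\end{align}
\end{lem}

\begin{proof}
The gradient of the quadratic part of $D_t$ at $\bar p_t$ is $Z\bar v_t$. Optimality gives
\[
\scal{Z\bar v_t}{p-\bar p_t}+\lambda_t\big(R_t(p)-R_t(\bar p_t)\big)\ge0\qquad\text{for all }p\in\Delta_J .
\]
Since $\scal{Z\bar v_t}{\bar p_t}=\nor{\bar v_t}^2$ and $R_t(p)\le-1$, it follows that $M_J(\bar v_t)-\frac12\nor{\bar v_t}^2\ge m_t+\lambda_t$. The function $M_J-\frac12\nor{\cdot}^2$ is $2$-Lipschitz on the unit ball, which proves \eqref{eq:primal}.

The Bregman divergence of $D_t$ is at least $\lambda_t\KL$. Optimality of $\bar p_t$ thus also gives
\[
D_t(p)\ge m_t+\lambda_t\KL(p|\bar p_t)\qquad\text{for all }p\in\Delta_J .
\]
Since $R_{t+1}\le0$ and $\lambda_{t+1}\le\lambda_t$, we have $\lambda_{t+1}R_{t+1}\ge\lambda_tR_{t+1}$. Hence, for $p\in\Delta_J$ and $0\le\tau\le\lambda_t/2$,
\begin{align*}
D_{t+1}(p)&\ge D_t(p)+\tfrac12\scal{a_t}{p}^2+\lambda_t\sum_ip^i(a_t^i)^2\\
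&\ge m_t-\frac{\tau^2}2+\lambda_t\Big(\frac{\tau}{\lambda_t}\scal{a_t}{p}+\sum_ip^i(a_t^i)^2+\KL(p|\bar p_t)\Big)\\
&\ge m_t-\frac{\tau^2}2+\tau\scal{a_t}{\bar p_t},
\end{align*}
where the last step is Lemma~\ref{lem:prod}. As $g_t\perp v_t$, we have $\scal{a_t}{p_t}=\scal{g_t}{Z^\top p_t}=r_t$, and so $\scal{a_t}{\bar p_t}\ge r_t-\lambda_t/2$. Choosing $\tau=\min\{\hat r_t,\lambda_t/2\}$ and minimizing over $p$ proves \eqref{eq:ascent}.
\end{proof}

If the residual is small while the error is still large, the new direction must be well aligned with the solution. The following proposition combines these two kinds of progress.

\begin{prop}\label{prop:main}
Let $T\ge0$, and let $u\in\R^d$ satisfy $\nor{u}\le1$ and $\scal{Z^\top p_t}{u}\ge\nor{u}^2$ for all $t<T$. Then
\begin{equation}\label{eq:gap}
2M_J(v_T)-\nor{v_T}^2\ge\nor{u}^2-\varepsilon_T .
\end{equation}
In particular, the minimal norm element $u$ of $Z^\top\Delta_J$ satisfies \eqref{eq:gap} and $\nor{v_T-u}^2\le\varepsilon_T$.
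\end{prop}

\begin{proof}
Consider the energy
\[
W_t=\tfrac12\nor{u}^2-m_t+\tfrac12\nor{u-P_tu}^2 .
\]
We prove by induction that $W_t\le2\lambda_t\Lambda$ for $t\le T$. By \eqref{eq:R} and $\lambda_0\ge1$, we have $W_0\le1+\lambda_0(\Lambda-1)\le\lambda_0\Lambda$.

Assume the bound for some $t<T$, and let $c_t=\scal{g_t}{u}$. Since $r_tg_t=Z^\top p_t-v_t$,
\begin{align*}
r_tc_t&\ge\nor{u}^2-\scal{\bar v_t}{u}-\frac{\lambda_t}2
=\tfrac12\nor{u}^2-\tfrac12\nor{\bar v_t}^2+\tfrac12\nor{u-\bar v_t}^2-\frac{\lambda_t}2\\
&\ge W_t-\lambda_t\Lambda+\frac{\lambda_t}2 .
\end{align*}
The last step uses $\nor{u-\bar v_t}\ge\nor{u-P_tu}$ and $\frac12\nor{\bar v_t}^2\le m_t+\lambda_t(\Lambda-1)$, which follows from \eqref{eq:R}. Set $h=\max\{W_t-\lambda_t\Lambda,0\}$. As $|c_t|\le1$, the last inequality and the induction hypothesis give
\begin{equation}\label{eq:h}
\hat r_t|c_t|\ge h,\qquad h\le\lambda_t\Lambda .
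\end{equation}
Moreover, $\nor{u-P_{t+1}u}^2=\nor{u-P_tu}^2-c_t^2$, so \eqref{eq:ascent} yields
\[
W_t-W_{t+1}\ge\tfrac12\,\hat r_t\min\{\hat r_t,\lambda_t/2\}+\tfrac12c_t^2 .
\]
If $\hat r_t\le\lambda_t/2$, the right-hand side is at least $\hat r_t|c_t|\ge h$. Otherwise, by the arithmetic--geometric mean inequality and \eqref{eq:h}, it equals
\[
\frac{\lambda_t\hat r_t}8+\frac{\lambda_t\hat r_t}8+\frac{c_t^2}2
\ge3\Big(\frac{\lambda_t^2h^2}{128}\Big)^{1/3}
\ge3h\Big(\frac{\lambda_t}{128\Lambda}\Big)^{1/3}=\frac{6h}{t+4}.
\]
With $\theta=\min\{1,6/(t+4)\}$, in both cases
\[
W_{t+1}\le\lambda_t\Lambda+(1-\theta)h\le2\lambda_t\Lambda\max\Big\{\frac12,\,1-\frac3{t+4}\Big\}
\le2\lambda_t\Lambda\Big(\frac{t+4}{t+5}\Big)^3=2\lambda_{t+1}\Lambda .
\]
The last inequality holds by $(4/5)^3>1/2$ and Bernoulli's inequality. This completes the induction.

It follows that $\frac12\nor{u}^2-m_T\le\varepsilon_T/2$, and \eqref{eq:primal} gives \eqref{eq:gap}. The minimal norm element $u$ of $Z^\top\Delta_J$ satisfies the hypotheses, and also $M_J(v_T)\le\scal{u}{v_T}$. Substituting this in \eqref{eq:gap} gives $\nor{v_T-u}^2\le\varepsilon_T$.
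\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The first claim is Proposition~\ref{prop:main} with $J=1$ and $u=v_*$. If $t\ge16(\Lambda/\rho)^{2/3}$, then $\varepsilon_t<\rho^2$ by \eqref{eq:eps}, and \eqref{eq:gap} gives
\[
M(v_t)\ge\tfrac12\big(\nor{v_t}^2+\rho^2-\varepsilon_t\big)\ge\nor{v_t}\sqrt{\rho^2-\varepsilon_t}.
\]
The middle term is positive, so $v_t$ separates the data. The margin rate follows from $\sqrt{\rho^2-\varepsilon_t}\ge\rho-\varepsilon_t/\rho$. By \eqref{eq:vstar}, every $w$ satisfies $\rho\scal{w}{w_+}\ge M(w)$, which gives the angle rate. Finally, $w=v_t/M(v_t)$ satisfies $Zw\ge\one$, and $w_*$ is the minimal norm element of this set. Hence
\[
\nor{w-w_*}^2\le\nor{w}^2-\nor{w_*}^2\le\frac1{\rho^2-\varepsilon_t}-\frac1{\rho^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

As in \cite{NY,KS}, the data are constructed while the method runs. In each round we reveal about a fraction $1/L$ of the remaining points. They are chosen so that, suitably weighted, they reproduce the sum of every past query over all the remaining points. The choice uses a rounding argument of the kind found in \cite{BF}. The process can be continued for about $L\ln n$ rounds, which is the origin of the logarithmic factor.

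\begin{proof}
Set $L=24t/\ln n\ge24$, $T=2t+1$ and $\alpha=\sqrt{\rho^2-\beta^2}$. Then $\beta^2=1/(4L^2(T+1))$. Fix a unit vector $e_0\in\R^d$, and let $S_0=\{1,\dots,n\}$ and $b_0=\one/L$. We denote the queries of round $s\le t$ by $p_s$ and $w_s$. For $s>t$ we put $p_s=0$ and $w_s=0$.

\emph{Construction.} Let $1\le s\le T$. Once $p_s$ is given, consider the polytope of vectors $\xi\in[0,1]^n$ that vanish outside $S_{s-1}$ and satisfy
\[
\scal{\xi}{q}=\tfrac1L\scal{\one_{S_{s-1}}}{q}\qquad\text{for }q\in\{\one,p_1,\dots,p_s\}.
\]
It contains $\one_{S_{s-1}}/L$. Let $\xi_s$ be one of its vertices. There are at most $t+1$ nontrivial equations, so at most $t+1$ coordinates of $\xi_s$ lie strictly between $0$ and $1$. Define
\[
S_s=\{i\in S_{s-1}:\xi_s^i=0\},\qquad b_s=\tfrac1L\one_{S_{s-1}}-\xi_s,
\]
and finally $b_{T+1}=0$. By construction, $b_s$ is orthogonal to $p_1,\dots,p_s$.

For $1\le s\le T+1$, let $e_s$ be a unit vector orthogonal to $e_0,\dots,e_{s-1}$ and $w_1,\dots,w_{s-1}$, and also to $\hat w$ if $s>t$. These are at most $3t+3$ nontrivial conditions, so $e_s$ exists. The data matrix is
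\begin{equation}\label{eq:Z}
Z=\alpha\one e_0^\top+\frac12\sum_{j=1}^{T+1}(b_{j-1}-b_j)\,e_j^\top .
\end{equation}
For $j>s$ we have $b_{j-1}-b_j\perp p_s$ and $e_j\perp w_s$. The terms with $j>s$ therefore contribute neither to $Z^\top p_s$ nor to $Zw_s$. We can thus answer round $s$ from the terms already constructed, and all answers agree with \eqref{eq:Z}.

\emph{Some points are never revealed.} At most $|S_{s-1}|/L$ coordinates of $\xi_s$ equal one. Hence $|S_s|\ge(1-1/L)|S_{s-1}|-(t+1)$. Using $1-1/L\ge e^{-2/L}$, $T\le3t$ and $t\le n^{1/3}$, we obtain
\[
|S_T|\ge ne^{-2T/L}-L(t+1)\ge n^{3/4}-\frac{48\,n^{2/3}}{\ln n}>0
\]
for $n\ge n_0$.

\emph{The max margin solution.} The rows of $Z$ are $z_i=\alpha e_0+z_i'$, where
\[
2z_i'=\begin{cases}\xi_s^i\,e_s+(1/L-\xi_s^i)\,e_{s+1}&\text{if }i\in S_{s-1}\setminus S_s,\\[2pt] e_{T+1}/L&\text{if }i\in S_T.\end{cases}
\]
In particular, $\nor{z_i}^2\le1/4+1/2<1$. The vector
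\[
v'=\frac{e_1+\dots+e_{T+1}}{2L(T+1)}
\]
satisfies $\scal{z_i'}{v'}=\nor{v'}^2=\beta^2$ for every $i$.

The convex cone generated by the $z_i'$ contains $e_{T+1}$, since $S_T\ne\emptyset$. For $s\le T$, the mean of $\xi_s$ on $S_{s-1}$ is $1/L$, so $\xi_s^i\ge1/L$ for some $i$. For this index,
\[
\xi_s^i\,e_s=2z_i'+(\xi_s^i-1/L)\,e_{s+1}.
\]
By downward induction, the cone contains $e_1,\dots,e_{T+1}$. Thus $v'=\sum_iq^iz_i'$ with $q\ge0$, and taking the inner product with $v'$ shows that $q\in\Delta_1$. It follows that $\alpha e_0+v'$ is the minimal norm element of $Z^\top\Delta_1$. So $v_*=\alpha e_0+v'$, and the margin is $\sqrt{\alpha^2+\beta^2}=\rho$.

\emph{The error.} The output $\hat w$ is orthogonal to $e_{t+1},\dots,e_{T+1}$. Evaluating it at a point of $S_T$ gives $M(\hat w)\le\alpha$, and $\rho-\alpha=\beta^2/(\rho+\alpha)\ge\beta^2/(2\rho)$. The same directions carry at least half of $\nor{v'}^2$. Therefore $\scal{\hat w}{w_+}^2\le1-\beta^2/(2\rho^2)$, which gives the bound on the angle gap.
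\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}

We build a dataset on which a margin above $\alpha$ can be obtained only by solving a Gaussian linear system accurately.

\begin{proof}
Let $m=\lfloor(\ln n)/4\rfloor$ and $k=m\lceil30t/m\rceil$, so that $30t\le k\le31t$. Split the coordinates of $\R^k$ into $k/m$ blocks of size $m$. On the unit sphere of each block, choose a $1$-net with at most $3^m$ points. The union of these nets has at most $k3^m\le n$ points when $n\ge n_0$. List them, with repetitions, as $\sigma_1,\dots,\sigma_n$.

Every $\zeta\in\R^k$ has a block of norm at least $\sqrt{m/k}\nor{\zeta}$, and two unit vectors at distance at most $1$ have inner product at least $1/2$. Hence
\begin{equation}\label{eq:net}
\min_i\scal{\sigma_i}{\zeta}\le-\kappa\nor{\zeta},\qquad\kappa=\tfrac12\sqrt{m/k}.
\end{equation}
Let $H$ and $f$ be as in Lemma~\ref{lem:gauss}, let $\mu=\kappa/(10\sqrt k)$, and define
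\[
z_i=(\alpha,z_i')\in\R\times\R^{k+1},\qquad z_i'=\frac15\Big(\mu+\scal{\sigma_i}{f},\ \frac{H^\top\sigma_i}{\sqrt k}\Big).
\]
We pad these vectors with zeros to reach dimension $d$. One round with $Z$ can be simulated by one product with $H^\top$ and one with $H$.

\emph{The margin.} Let $\mathcal G$ be the event that $\nor{H}_{op}\le3\sqrt k$ and $\nor{H^{-1}f}\le20$. The first condition fails with probability at most $e^{-k/2}$ \cite{DS}. By rotation invariance, $1/\nor{H^{-1}f}$ is distributed as the distance from one row of $H$ to the span of the others. This is the absolute value of a standard Gaussian variable, so the second condition fails with probability at most $0.04$. Thus $\mathbb P(\mathcal G)\ge0.9$.

On $\mathcal G$ we have $\nor{z_i}^2\le1/4+13/25<1$. The vector $(1,-\sqrt kH^{-1}f)$ has norm at most $21\sqrt k$, and its inner product with every $z_i'$ is $\mu/5$. Its normalization $u$ therefore satisfies
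\[
\scal{z_i'}{u}\ge b:=\frac{\mu}{105\sqrt k}=\frac{\sqrt m}{2100\,k^{3/2}}\qquad\text{for all }i .
\]
Testing with the direction of $(\alpha,bu)$ gives $\rho^2\ge\alpha^2+b^2\ge\alpha^2+c\ln n/t^3$, for an absolute constant $c>0$.

\emph{The output.} We may assume that the method is defined on all matrices, by extending it arbitrarily. Write the first $k+2$ coordinates of $\hat w$ as $(\omega_0,\omega_1,w')\in\R\times\R\times\R^k$, and suppose that $M(\hat w)>\alpha$. Since $\omega_0\le1$,
\[
\mu\omega_1+\scal{\sigma_i}{\omega_1f+Hw'/\sqrt k}>0\qquad\text{for all }i .
\]
By \eqref{eq:net}, $\mu\omega_1>\kappa\nor{\omega_1f+Hw'/\sqrt k}$. So $\omega_1>0$, and $f$ is within $\mu/\kappa=1/(10\sqrt k)$ of a multiple of $Hw'$. Counting $Hw'$ as one more product, Lemma~\ref{lem:gauss} gives $\mathbb P(M(\hat w)>\alpha)\le1/5$.

Conditionally on $\mathcal G$, this probability is less than $1/4$. Hence there is a fixed $H\in\mathcal G$ for which $M(\hat w)\le\alpha$ with probability at least $3/4$ over the seed. The last claim follows from $\rho-\alpha\ge(\rho^2-\alpha^2)/(2\rho)$.
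\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\begin{proof}
(i) Let $\tilde Z$ be the noisy data matrix, and let $\tilde v=\tilde Z^\top\tilde p$, with $\tilde p\in\Delta_J$, be the minimal norm element of $\tilde Z^\top\Delta_J$. By Proposition~\ref{prop:main}, $\nor{\tilde v_t-\tilde v}\le\sqrt{\varepsilon_t}$. It remains to bound $\nor{\tilde v-v_*}$.

Let $\pi=\scal{\one_{S_N}}{p_*}\le N/(2J)\le1/2$ and $\tilde\pi=\scal{\one_{S_N}}{\tilde p}\le N/J$, and set $\kappa=(1-\tilde\pi)/(1-\pi)\in[0,2]$. Let $p'$ equal $\tilde p$ on $S_N$ and $\kappa p_*$ elsewhere. Then $p'\in\Delta_J$, and $v'=\tilde Z^\top p'$ satisfies
\[
\nor{v'-v_*}\le|\kappa-1|(1-\pi)+\pi+\tilde\pi=2\max\{\pi,\tilde\pi\}\le\frac{2N}J .
\]
The vector $\tilde p-p'$ vanishes on $S_N$ and its coordinates sum to zero. Moreover, $\scal{z_i}{v_*}\ge\rho^2$ for all $i$, with equality when $p_*^i>0$. Therefore
\[
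\scal{v_*}{\tilde v-v'}=\sum_{i\notin S_N}(\tilde p^i-\kappa p_*^i)\big(\scal{z_i}{v_*}-\rho^2\big)\ge0 .
\]
Minimality of $\tilde v$ gives $\scal{\tilde v}{\tilde v-v'}\le0$. Subtracting, we get $\scal{\tilde v-v_*}{\tilde v-v'}\le0$, that is,
\[
\nor{\tilde v-v_*}^2\le\scal{\tilde v-v_*}{v'-v_*}.
\]
Thus $\nor{\tilde v-v_*}\le2N/J$, which proves \eqref{eq:stab}. The claim on the labels follows from $\scal{z_i}{\tilde v_t}\ge\rho^2-\nor{\tilde v_t-v_*}$.

(ii) Let $h=N/(2J)$ and $\gamma=h/\rho-\rho$. The hypothesis gives $\rho\le1/4$ and $\rho\le\gamma\le1/2$. Take $2J$ copies of $A=(\rho,0)$, labeled $+1$, and $N$ copies of $B=(-\gamma,\sqrt{1-\gamma^2})$.

Suppose that the copies of $B$ are labeled $-1$. Then $\scal{-B}{A}=\gamma\rho\ge\rho^2$, so the solution is $A$ and the margin is $\rho$. Uniform weights on the copies of $A$ satisfy Assumption~\ref{ass:source}.

Suppose instead that they are labeled $+1$. Let $\ell=\nor{A-B}\in[1,5/4]$. Since $\scal{A}{A-B}=h$, the solution is $A+\theta(B-A)$ with $\theta=h/\ell^2\le h$. Spreading the weights $1-\theta$ and $\theta$ evenly over the two groups satisfies Assumption~\ref{ass:source}. The squared margin is $\rho^2-h^2/\ell^2\in[3\rho^2/4,\rho^2]$.

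The two solutions are at distance $h/\ell\ge2N/(5J)$. The second labeling is a possible observation for both datasets, so any estimate computed from it is at distance at least $N/(5J)$ from one of the two solutions.
\end{proof}

\end{document}
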